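# Limits of Controllability Criteria for State-Based Control of Fuzzy Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— Cao, Ying, and Chen showed that the fuzzy states visited by a controllable fuzzy language can be synthesized by state feedback whenever the language is consistent, and they asked for a necessary and sufficient condition. We study how complicated such a condition must be for a fixed max-min system with rational data, allowing infinite state sets as their theory does. We call a system wild if its finite open-loop graph exhibits a certain pattern; two crisp states and two events suffice. For every wild system the property in question is $\Sigma^1_1$-complete, so no Borel condition expresses it. This holds even for supervisors that depart from state feedback in a single decision. Every wild system also has a decidable controllable set that no computable, or even hyperarithmetical, controller synthesizes. Conversely, for every other system whose events have equal uncontrollable degrees, we give an arithmetical necessary and sufficient condition. For equal degrees, the classification is therefore complete.

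## I. INTRODUCTION

A discrete event system (DES) may be controlled on the basis of its event history [12] or of its current state [13]. Both techniques have been carried over to the fuzzy DESs of Lin and Ying [9], in which states are vectors of possibility degrees. Event feedback was developed by Cao and Ying [2] and by Qiu [11]. State feedback with graded enabling of events was introduced by Cao, Ying, and Chen [3].

The resulting controllability theorems are of different kinds. A fuzzy language can be synthesized exactly when it satisfies one inequality for each string and event. A set of fuzzy states can be synthesized exactly when *there exists* a suitable selection of successors at all of its members [3, Theorem 2]. This selection is essentially the controller itself. Since graded enabling can create infinitely many states, it is in general an infinite object.

One would like to eliminate the selection. For the set $R(\mathcal K)$ of states visited by a controllable fuzzy language $\mathcal K$, Theorem 4 of [3] gives an explicit sufficient condition, called consistency. Finding a necessary and sufficient condition is the first open problem listed in [3]. Later work has treated supremal controllable sublanguages [14], state feedback design [10], and simulation equivalence [5], among other topics. We know of no published answer to this problem.

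In this paper, we identify a pattern in the open-loop graph that prevents the elimination. If the pattern occurs, no Borel condition characterizes controllability. Borel conditions include everything obtained from statements "$\mathcal K(s)=\alpha$" by negations and countable conjunctions, and hence consistency, reachability conditions, counting inequalities, and conditions on limits. If the pattern does not occur and the uncontrollable degrees are equal, we give a criterion that quantifies only over finite objects. Our lower bounds are unconditional, and they concern infinite state sets.

The closest earlier results belong to infinite matching theory. The marriage theorem of Damerell and Milner for countable families uses a transfinite condition [4], and Steffens's criterion uses infinite augmenting paths [15]. Aharoni, Magidor, and Shore [1] proved that transfinite methods are unavoidable for König's duality theorem; see also [6]. We borrow from this literature the idea of detecting an infinite descending sequence by an augmenting path. There, however, the graph can be designed freely. Here all edges are dictated by one fixed finite system, and the task is to determine for which systems the phenomenon occurs.

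Section II fixes the terminology, and Section III introduces the pattern. The lower bound and its converse are presented in Sections IV and V, respectively. Section VI concludes the paper, and the proofs are collected in the Appendix.

## II. BACKGROUND

### A. Fuzzy DESs and Their Control

We use the model of [3], omitting tildes. A *fuzzy state* is a nonzero vector $q\in[0,1]^n$, where $n$ is the number of crisp states. Its *height* $h(q)$ is its largest entry. For $\alpha\in[0,1]$, the vector $\alpha\cdot q$ has entries $\alpha\wedge q_i$, where $\wedge$ denotes minimum.

A *fuzzy DES* $G$ has an initial state $q_0$ and a finite set $E$ of events, which are $n\times n$ matrices over $[0,1]$. Event $a$ takes $q$ to the max-min product $q\circ a$, and it is unfeasible if this product is zero. Each event has an *uncontrollable degree* $u(a)\in[0,1]$. We assume that all these data are rational. Note that
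$$(\alpha\cdot q)\circ a=\alpha\cdot(q\circ a),\qquad h(q\circ a)\le h(q).$$
The set $R(G)$ of states reachable from $q_0$ is finite.

A *fuzzy state feedback controller* (FSFC) $f$ chooses degrees $f(q)(a)\in[u(a),1]$. In the closed loop, $a$ takes $q$ to $f(q)(a)\cdot(q\circ a)$, provided that this vector is nonzero. Let $R(G^f)$ be the closed-loop reachable set. By [3, Theorem 2], a nonempty set $P$ is *controllable* if and only if $P=R(G^f)$ for some FSFC $f$. We take this as the definition.

A *supervisor* $S$ chooses degrees $S(s)(a)\in[u(a),1]$ after each string $s$. It generates the fuzzy language given by
$$\mathcal K(\epsilon)=1,\qquad \mathcal K(sa)=\mathcal K(s)\wedge S(s)(a)\wedge h(q_0\circ sa).$$
These are exactly the nonempty *controllable fuzzy languages*, that is, the nonempty fuzzy sublanguages of the system satisfying $\mathcal K(s)\wedge u(a)\wedge h(q_0\circ sa)\le\mathcal K(sa)$ [2], [11]. The vectors $q_s=\mathcal K(s)\cdot(q_0\circ s)$ obey
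$$q_{sa}=S(s)(a)\cdot(q_s\circ a),\tag{1}$$
and $R(\mathcal K)$ is the set of nonzero $q_s$. We say that $S$ *agrees with $f$ at $(s,a)$* if $q_s=0$ or $S(s)(a)=f(q_s)(a)$.

### B. Complexity of a Criterion

From now on, state sets consist of rational vectors and languages take rational values. For a fixed $G$, we study the classes
$$\mathscr P(G)=\{P\ne\emptyset : P\text{ is controllable}\},$$
$$\mathscr K(G)=\{\mathcal K\text{ nonempty} : \mathcal K\text{ and }R(\mathcal K)\text{ are controllable}\}.$$

A class is *arithmetical* if it is defined by a formula of arithmetic that may use the statements "$p\in P$" or "$\mathcal K(s)=\alpha$." Quantifiers may range over integers, rationals, strings, and other finite objects. Arithmetical classes are Borel.

A class is $\Sigma^1_1$ if its definition may in addition begin with "there exists a function on the integers." It is $\Sigma^1_1$*-complete* if, moreover, every analytic set reduces to it continuously. The *hyperarithmetical* sets include the computable sets and are closed under arithmetical definitions. We need two classical facts.

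(F1) Among the linear orders on the positive integers, those having an infinite descending sequence form a $\Sigma^1_1$-complete class. No $\Sigma^1_1$-complete class is Borel [8, Sections 14 and 27].

(F2) Some computable linear order has an infinite descending sequence but no hyperarithmetical one [7].

## III. ASSIGNMENTS AND TYPES

We first restate controllability as a matching problem.

A *slot* of $P$ is a pair $(q,a)\in P\times E$. Its *owner* is $q$, and its height is $h(q)$. It *can serve* the state $p$ if $p=\alpha\cdot(q\circ a)$ for some $\alpha\ge u(a)$. As in [3], $P$ is *controllable invariant* if every slot with $u(a)>0$ and $q\circ a\neq0$ can serve a member of $P$.

*Definition 1:* An *assignment* for $P$ gives to each $p\in P\setminus\{q_0\}$ a slot that can serve it, whose owner is called the *parent* of $p$. Distinct states must receive distinct slots, and passing repeatedly to parents must lead from every state to $q_0$.

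*Lemma 1:* A nonempty set is controllable if and only if it contains $q_0$, is controllable invariant, and has an assignment.

*Proof:* See Appendix I. ∎

Let $\Gamma$ consist of $0$, $1$, the degrees $u(a)$, and the entries of $q_0$ and of the events. A *band* is an interval $I=(\lambda,\mu]$, where $\lambda<\mu$ are consecutive members of $\Gamma$ with $\lambda\ge\max_a u(a)$ and $\mu\le h(q_0)$.

If $d=\mu\cdot(q_0\circ s)$ has height $\mu$, we call $d$ a *type* of $I$ and say that $s$ *leads to* $d$. The states $\alpha\cdot d$ with $\alpha\in I$ are said to have type $d$. Every entry of a type is either $\mu$ or at most $\lambda$, so a state has at most one type.

Suppose that $q$ has type $d$. If $d\circ a$ is a type of $I$, then $q\circ a$ has that type and has height $h(q)$. Otherwise $h(q\circ a)\le\lambda$. The types of a band thus form a finite deterministic automaton with a partial transition function. A *loop* at $d$ is an event $a$ with $d\circ a=d$.

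*Definition 2:* A type $g$ is *wide* if its band has a type $c$ and there are distinct events $a,b$ such that $c$ is reachable from $c\circ a$ and $g$ is reachable from $c\circ b$. Empty paths are allowed. Otherwise $g$ is *narrow*.

The system is *wild* if some band contains a transition from a wide type to a different type having at most one loop. Otherwise it is *tame*.

Wildness can be checked by graph search once $R(G)$ is known. Observe that successors of wide types are wide, and that a type with two loops is wide.

*Example 1:* Consider the waste water system in [3, Example 1], but with any uncontrollable degrees less than $0.9$. In the band ending at $0.9$, the type $[0.9,0.1,0.1]$ has at least two loops. Nitrification takes it to $[0.1,0.9,0.1]$, which has none. This system is wild.

## IV. SYSTEMS WITHOUT A BOREL CRITERION

The obstruction is already visible in a very small system.

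*Example 2:* Let $q_0=[1,1]$, let $u(a)=u(b)=0$, and let
$$a=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad b=\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$
The type $[1,0]$ is wide and its successor $[0,1]$ has no loop, so the system is wild. For a set $H$ of rationals in $(1/4,1/2)$, put
$$P_H=\{[t,t]:t=\tfrac12+2^{-k},\ k\ge1\}\cup\{[t,0],[0,t]:t\in H\}\cup\{[0,\tfrac14]\}.$$

The diagonal states can be reached one after another by $a$, and their infinitely many $b$-slots suffice for all states $[t,0]$. A state $[0,t]$ can be served only by the $a$-slot of some $[t',0]$ with $t'\ge t$. Thus $P_H$ is controllable exactly when there is an injection $\varphi:H\cup\{1/4\}\to H$ with $\varphi(t)\ge t$.

The orbit of $1/4$ under such an injection is strictly increasing. Conversely, shifting along an increasing sequence gives such an injection. Hence *$P_H$ is controllable if and only if $H$ contains an infinite increasing sequence*.

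The same obstruction occurs in every wild system, and it occurs among the sets $R(\mathcal K)$.

*Theorem 1:* Let $G$ be wild. Its uncontrollable degrees need not be equal.

1) The classes $\mathscr P(G)$ and $\mathscr K(G)$ are $\Sigma^1_1$-complete.
2) No Borel condition characterizes the controllability of $R(\mathcal K)$, even among languages generated by supervisors that agree with some FSFC at all pairs $(s,a)$ but one.
3) There is a computable language $\mathcal K$ of this kind for which $R(\mathcal K)$ is decidable and controllable, but no FSFC synthesizing $R(\mathcal K)$ has a hyperarithmetical closed-loop transition relation on $R(\mathcal K)$.

*Proof:* See Appendix I. ∎

The single disagreement in 2) cannot be removed: if $S$ agrees with $f$ everywhere, then $R(\mathcal K)=R(G^f)$ by (1).

*Remark 1:* The wildness of Example 2 is stable under perturbation. Replace the five entries equal to $1$ in $q_0,a,b$ by rationals with minimum $\mu$, and let all other entries and both degrees be less than $\mu$. Then $[\mu,\mu]$ has the loop $a$, the string $b$ leads to a wide type, and $ba$ leads to a different type without loops.

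## V. SYSTEMS WITH AN ARITHMETICAL CRITERION

In this section all events have the same degree $u$. We may assume $h(q_0)>u$, since otherwise control has no effect. The bands then partition $(u,h(q_0)]$.

Write $p\preceq r$ if $p=\alpha\cdot r$ for some $\alpha\ge u$. This relation is transitive. Every closed-loop state satisfies $p\preceq r$ for some $r\in R(G)$. Such a state has a type if $h(p)>u$. Otherwise it is one of the finitely many states $u\cdot r$, which we call *low*.

Given $P$, call two rationals of a band equivalent if only finitely many states of $P$ of narrow type have heights between them. The equivalence classes are intervals of rationals, called *pieces*. A state is *in* a piece if its height is.

*Definition 3:* A set $P$ is *regular* if the following hold:

1) $P$ contains $q_0$ and is controllable invariant.
2) Each $p\in P$ satisfies $p\preceq r$ for some $r\in R(G)$.
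3) There are finitely many pieces. For each $t$ in a piece $J$, only finitely many narrow states of $P$ in $J$ have height at least $t$.

We next describe how the pieces exchange slots. The *label* of a state in a piece is its type. If $q$ has type $d$, the *label* of the slot $(q,a)$ is $d\circ a$. Within a piece, a slot can serve a state exactly when the labels agree and the slot is at least as high.

A *cell* is either a single low state or the set of all rational states of one type in one piece. A *plan* specifies a number $N(J,r,Y)\in\mathbb N\cup\{\infty\}$ for every piece $J$, label $r$ of its band, and cell $Y$ below $J$ whose members all satisfy $p\preceq r$. This is the number of slots with label $r$ that $J$ passes to $Y$. A plan is a finite object.

Under a plan, the piece $J$ has $\sum_YN(J,r,Y)$ *exports* with label $r$, regarded as lying below $J$. The cell $Y$ has $\sum_{J,r}N(J,r,Y)$ *imports*. For a cell in a piece, these are ownerless slots carrying the cell's type and lying above the piece. The top piece receives one import, with label $q_0$. We require each piece to have only finitely many imports and exports labeled by its narrow types.

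The *demands* of $J$ are its exports and the states of $P$ in $J$. The *local problem* of $J$ is to give them distinct slots, chosen among the imports and the slots owned in $J$, so that:

- each demand receives a slot with its label and at least its height;
- passing repeatedly to parents leads from every state to an import.

The low states of $P$ form one further, finite, local problem. They must receive distinct slots, each being an import of the state's cell or a slot of a low state that can serve it. Again, parents must lead to an import.

*Proposition 1:* Suppose that the uncontrollable degrees are equal. A nonempty set $P$ is controllable if and only if it is regular and has a plan whose local problems are all solvable.

*Proof:* See Appendix I. ∎

Tameness is used in the next result, whose proof lists the solvability conditions explicitly.

*Proposition 2:* If in addition $G$ is tame, then for regular $P$ the solvability of a local problem is an arithmetical condition on $P$, the plan, and a rational in the piece.

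*Proof:* See Appendix I. ∎

*Theorem 2:* Let the events of $G$ have equal uncontrollable degrees. If $G$ is tame, then $\mathscr P(G)$ and $\mathscr K(G)$ are arithmetical. If $G$ is wild, then both are $\Sigma^1_1$-complete.

*Proof:* See Appendix I. ∎

*Remark 2:* A system with one crisp state has one type in each band, and a system with one event has no wide type. Both are tame. Among systems with equal degrees, Example 2 therefore has the fewest crisp states and the fewest events for which no Borel criterion exists.

## VI. CONCLUSION

For wild systems, the existential quantifier in the controllability theorem of [3] cannot be eliminated, and consistency cannot be relaxed to a necessary and sufficient Borel condition. For tame systems with equal uncontrollable degrees, Propositions 1 and 2 provide such a condition. The lower bounds do not apply to a finite list of states, whose controllability can be decided by exhaustive search.

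The classification of tame systems with unequal degrees remains open. These include the waste water system with the degrees used in [3]. We have also not determined the least number of quantifier alternations needed in the tame case.

## APPENDIX I
## PROOFS

*Proof of Lemma 1:* If $P=R(G^f)$, then $P$ contains $q_0$ and is controllable invariant. Give each $p\ne q_0$ the last transition of a shortest closed-loop path to $p$. This is an assignment.

Conversely, let $f$ send every assigned slot to its state. Let it send every other slot with $u(a)>0$ and $q\circ a\neq0$ to some member of $P$. Put $f(q)(a)=u(a)$ in all remaining cases. The closed loop stays in $P$ and reaches each of its members along the assignment. ∎

*Proof of Theorem 1:* Both classes are $\Sigma^1_1$ by Lemma 1. Fix a band $(\lambda,\mu]$, a wide type $g$, and an event $a^*$ such that $d=g\circ a^*$ is a different type with at most one loop. We construct a set $P_L$ and a language $\mathcal K_L$ from any linear order $L$ on the positive integers.

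*Step 1: A tree of strings.* Since $g$ is wide, there are strings $x,y,z$, with $y$ and $z$ beginning with different events, such that $s_i=xy^iz$ leads to $g$ for all $i\ge0$. No $s_i$ is a prefix of another. Let $T$ be the smallest set that contains all prefixes of the $s_i$ and contains $wa$ whenever $w\in T$ and $wa$ leads to $d$.

Call $w\in T$ an *anchor* if $w=\epsilon$ or $w$ does not lead to $d$. Every anchor is either some $s_i$, called a *leaf*, or a proper prefix of some $s_i$, called an *inner* anchor. The *block* of an anchor $w$ consists of the members of $T$ whose longest anchor prefix is $w$.

Let $j$ be the number of events $a$ for which $wa$ leads to $d$. The block consists of $w$ and $j$ *rays*. If $d$ has no loop, each ray is a single string $wa$. If $d$ has the loop $\ell$, each ray is an infinite sequence $wa,wa\ell,wa\ell^2,\ldots$. The block of a leaf contains all its extensions in $T$.

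*Step 2: Heights.* Fix rationals $\lambda<\theta<\theta'<\mu$. All intervals chosen below are closed and nondegenerate, with rational endpoints.

List the inner anchors in order of length. Give their blocks a computable sequence of disjoint intervals in $(\theta',\mu)$ that descends to $\theta'$.

For $i=1,2,\ldots$, give the block of $s_i$ an interval $J_i\subset(\theta,\theta')$. Make these intervals disjoint, with $J_i$ above $J_k$ exactly when $i<_Lk$. At stage $i$ an open gap is available, so we can also make $J_i$ avoid the first $i$ rationals of a fixed enumeration. Give the block of $s_0$ the interval $J_1$ as well.

In a block with interval $[\alpha,\beta]$, give the anchor the value $\eta=\beta$. Give the $i$th member of the $k$th ray the value
$$\eta=\beta-(\beta-\alpha)(k-2^{-i})/j\qquad(i\ge1,\ 1\le k\le j),$$
where rays are numbered according to a fixed order of $E$. Each ray decreases and lies entirely above the next one. As the only exception, put $\eta(\epsilon)=1$.

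The function $\eta$ strictly decreases along every branch of $T$. Put $p_w=\eta(w)\cdot(q_0\circ w)$. These states have distinct heights, except that $p_{s_0v}=p_{s_1v}$. As sets of states, the blocks of $s_0$ and $s_1$ are the same block. Finally, put $p^*=\theta\cdot d$, which is lower than every $p_w$.

*Step 3: The set and the language.* Define $f_L(p_w)(a)=\eta(wa)$ when $wa\in T$, and $f_L(q)(a)=u(a)$ otherwise. This is a well-defined FSFC. It takes $p_w$ to $p_{wa}$ when $wa\in T$, and all its other transitions end at height at most $\lambda$.

Let $P_L$ be the set of states reachable under $f_L$ from $q_0$ or from $p^*$. Then
$$P_L=\{p_w:w\in T\}\cup\{p^*\}\cup Z.$$
Here $Z$ consists of the states reachable, using the degrees $u(a)$, from the vectors $u(a)\cdot(q_0\circ wa)$ with $w\in T$, $wa\notin T$, and from the vectors $u(a)\cdot(d\circ a)$. Thus $Z$ is finite and independent of $L$.

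Let $S$ agree with $f_L$ except that $S(s_0)(a^*)=\theta$, and let $\mathcal K_L$ be its language. By (1), the string $s_0a^*$ reaches $p^*$. Everything that $f_L$ reaches through $s_0$ is still reached through $s_1$. Hence $R(\mathcal K_L)=P_L$.

Both $P_L$ and $\mathcal K_L$ are computable from $L$, uniformly. Indeed, the $i$th rational can belong to no $J_k$ with $k\ge i$, so we can decide whether a given state is some $p_w$ and, if so, find $w$.

*Step 4: A descending sequence gives a controller.* Suppose that $i_1>_Li_2>_L\cdots$, so that the intervals $J_{i_k}$ rise. Modify $f_L$ by putting
$$f(p_{s_{i_1}})(a^*)=\theta,\qquad f(p_{s_{i_{k+1}}})(a^*)=\eta(s_{i_k}a^*)\quad(k\ge1).$$
No path in $T$ to a leaf uses a modified slot, so all leaves are still reached. The first modified slot now reaches $p^*$. The state formerly reached by the $k$th is now reached by the $(k+1)$st. All other transitions are unchanged, and so $R(G^f)=P_L$.

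*Step 5: An assignment gives a descending sequence.* Fix an assignment for $P_L$. By a *$d$-state* we mean $p^*$ or a state on a ray. A slot assigned to a $d$-state must have the form $(p_w,a)$ with $wa$ leading to $d$. Indeed, the members of $Z$ are too low to be its owner, and $p^*$ is neither high enough for a ray nor its own parent.

Call the slots of this form the *$d$-slots* of the block of $w$. A block with $j$ rays has $j$ such slots at its anchor. If $d$ has a loop, it also has one at each state on a ray.

Say that a block *leaks* if one of its $d$-slots is assigned to a $d$-state outside it. Some block leaks, because $p^*$ receives a slot. We claim that above every leaking block there is another one.

Suppose that no block above $B$ leaks. Then all $d$-states of $B$ receive $d$-slots of $B$. There are two cases.

- If $d$ has no loop, the $j$ states on the rays exhaust the $j$ slots.
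- If $d$ has a loop, the parent relation partitions the $d$-states of $B$ into at most $j$ paths, each beginning with a slot of the anchor. Heights decrease along a path, so it meets at most one ray infinitely often. Since the $j$ rays are infinite, there are exactly $j$ paths and all are infinite. Again every $d$-slot of $B$ is used within $B$.

In both cases $B$ does not leak, which proves the claim.

An inner block has only finitely many blocks above it, so no inner block leaks. Therefore
$$W=\{i\ge1:\text{the block of }s_i\text{ leaks}\}$$
is nonempty and has no $L$-least member. It yields an infinite descending sequence that is arithmetical in $L$ and the assignment.

Steps 4 and 5 show that $P_L=R(\mathcal K_L)$ is controllable exactly when $L$ has an infinite descending sequence. The maps $L\mapsto P_L$ and $L\mapsto\mathcal K_L$ are continuous, so (F1) gives 1) and 2).

For 3), choose $L$ as in (F2). From the transition relation of any closed loop synthesizing $P_L$, the proof of Lemma 1 defines an assignment arithmetically, with ties broken by a fixed enumeration. If the relation were hyperarithmetical, Step 5 would give a hyperarithmetical descending sequence, a contradiction. ∎

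For Proposition 1 we need a standard pumping argument.

*Lemma 2:* There are finitely many infinite strings such that every string leading to a narrow type is a prefix of one of them.

*Proof:* Consider a band with $m$ types. The finitely many strings shorter than $m$ cause no difficulty. Any other string leading to a narrow type $g$ can be written as $xy^iz$, where $y\ne\epsilon$, $|xy|\le m$, the strings $x$ and $xy$ lead to the same type, and $y$ is not a prefix of $z$.

If $y$ and $z$ differed at some position, the type reached by $x$ followed by their longest common prefix would show that $g$ is wide. Hence $z$ is a prefix of $y$, and the string is a prefix of $xyyy\cdots$. There are finitely many pairs $(x,y)$ and finitely many bands. ∎

*Proof of Proposition 1:* Let $P$ be controllable and fix an assignment, viewed as a tree rooted at $q_0$. The *address* of a state is the string of events on the path to it. Distinct states have distinct addresses, and the address of a state with a type leads to that type.

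By Lemma 2, the narrow states lie on finitely many branches. Along a branch the heights do not increase, and $P$ has only finitely many states of each height. The heights of narrow states therefore form a finite union of finite sets and strictly decreasing sequences. The pieces are obtained by cutting the bands at the limits of these sequences, a rational limit going to the lower piece. It follows that $P$ is regular.

Let $N(J,r,Y)$ count the slots with label $r$, owned in $J$, that are assigned to members of the lower cell $Y$. If such a slot serves $p\in Y$, then $p\preceq r$. If $p$ has type $d$ in a band $(\lambda',\mu']$, this forces $d=\mu'\cdot r$, because the entries of $r$ lie in $\Gamma$. Thus all members of $Y$ are $\preceq r$, as a plan requires.

Consider the narrow states in $J$ whose parents lie above $J$. Their addresses are pairwise incomparable under the prefix order, so there are finitely many by Lemma 2. The same argument applies to the states below $J$ served by slots of $J$ labeled by its narrow types, since their addresses lead to those types. Hence $N$ is a plan. The assignment solves all its local problems, with $q_0$ receiving the top import.

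Conversely, suppose that $P$ is regular and all local problems of a plan are solved. The top import is given to $q_0$. Indeed, the parents of $q_0$ lead to the state receiving this import, which must then have the type and height of $q_0$.

Pair exports with imports as the plan prescribes. Replace each import that is used by the slot given to the paired export, repeating if that slot is itself an import. This terminates because there are finitely many pieces. The states other than $q_0$ thereby receive distinct slots of $P$.

If $p$ receives in this way a slot $(q,a)$ with label $r$ from a higher piece, then $p\preceq r$ by transitivity. Since $h(p)<h(q)$, we also have $p\preceq h(q)\cdot r=q\circ a$, so the slot can serve $p$. Parents leave the low states, and each piece below the top one, after finitely many steps. We have an assignment, and Lemma 1 applies. ∎

For Proposition 2 we use an elementary form of Hall's condition.

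*Lemma 3:* Let $J$ be a piece. Consider slots and demands with a common label, including $k\in\mathbb N\cup\{\infty\}$ exports. Suppose that for each $t\in J$ only finitely many slots have height at least $t$. Let $\sigma(t)$ be their number minus the number of demands of height at least $t$. The demands can be given distinct slots of at least their heights if and only if

1) $\sigma(t)\ge0$ for all $t\in J$; and
2) for each positive integer $j\le k$, there is $t_j\in J$ such that $\sigma(t)\ge j$ for all $t\le t_j$ in $J$.

*Proof:* Condition 1) is clearly necessary. For 2), take $t_j$ no higher than any of the slots given to $j$ chosen exports.

Conversely, we may assume $t_1\ge t_2\ge\cdots$. Raise the $j$th export to height $t_j$. By 2), condition 1) remains true. Now give the $i$th highest slot to the $i$th highest demand, breaking ties arbitrarily. ∎

*Proof of Proposition 2:* The problem for the low states is finite, so consider a piece $J$. For a label that is not a type of its band, there are only exports, and the sole requirement is that enough slots carry the label.

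Call a wide type *thin* if it has at most one loop, and *rich* otherwise. Divide the types into groups: all narrow types, each thin type by itself, and all rich types. A slot labeled in a group is *outer* if it is an import or its owner is outside the group.

Slots with different labels do not compete. A parent of a narrow state is narrow. By tameness, a parent of a thin state is narrow or has the same type. Consequently, the local problem is solvable if and only if the demands of each group can be served so that parents lead to outer slots. We give an arithmetical condition for each kind of group.

*Case 1: The narrow types.* There are finitely many imports and exports. The condition is that distinct slots can be reserved for the exports so that, for every $t\in J$, the finite problem for the states of height at least $t$ has a solution avoiding the reserved slots.

Necessity follows by restriction. For sufficiency, apply König's lemma to these finite sets of solutions along a sequence of values $t$ descending through $J$.

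*Case 2: A thin type $d$.* If $d$ has infinitely many imports, every demand can receive one. Otherwise, by regularity, only finitely many outer slots have height at least any given $t\in J$. If $d$ has no loop, all slots labeled $d$ are outer, and Lemma 3 is the condition.

Suppose that $d$ has one loop. Let $X$ be the set of states of $P$ of type $d$ in $J$. For $p\in X$, let $p^+$ be the highest member of $X$ below $p$, if there is one. A member of $X$ not of the form $p^+$ is a *leader*. The condition is the following.

(T1) Every member of $X$ is obtained from a leader by finitely many steps $p\mapsto p^+$.

(T2) The leaders and exports can be given distinct outer slots of at least their heights, where one export may be omitted if $X$ has a lowest member.

Condition (T2) is arithmetical by Lemma 3. For sufficiency, give $p^+$ the loop slot of $p$, and give any omitted export the loop slot of the lowest member.

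For necessity, fix a solution. The members of $X$ of height at least $t$ lie on finitely many descending paths, one for each outer slot used. Hence $X$ has no infinite increasing sequence. This gives (T1) and shows that $p^+$ exists unless $p$ is lowest.

Starting from a leader or export $v_0$, put $v_{i+1}=p^+$ whenever $v_i$ receives the loop slot of a state $p$ that is not lowest. Since $v_i$ is strictly below $p$, the state $v_{i+1}$ is at least as high as $v_i$. The rule $v_i\mapsto v_{i+1}$ is injective, and its range contains no leader or export. The resulting sequences are therefore disjoint and have no repetitions. They are strictly increasing, and hence finite.

The last term of a sequence receives either an outer slot or the loop slot of the lowest state. In the first case, transfer that slot to $v_0$. The second case occurs at most once, and then the last term is an export and equals $v_0$. This proves (T2).

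*Case 3: The rich types.* Let $X_d$ be the set of states of $P$ of type $d$ in $J$. Let $A_d$ consist of its members that have only finitely many members of $X_d$ above them, and put $B_d=X_d\setminus A_d$. Let $D$ be the set of rich types for which $A_d$ is finite and $B_d$ is nonempty. For $d\in D$, the set $B_d$ has no highest member.

Form a finite set $F$ of demands as follows. For each rich $d$, include the highest member of $A_d$ if $A_d$ is infinite, and all of $A_d$ otherwise. If $X_d$ is finite and $d$ has finitely many exports, include those exports too. The condition is the following.

(R1) Some finite set of demands containing $F$ has a solution using only outer slots and slots owned by its members.

(R2) If $X_d$ is finite and $d$ has infinitely many exports, then infinitely many slots have label $d$.

(R3) The set $D$ can be ordered as $d_1,\ldots,d_m$ so that, strictly above every member of $B_{d_i}$, there are infinitely many slots with label $d_i$ that are not owned in $B_{d_i}\cup\cdots\cup B_{d_m}$.

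Given a solution, we obtain (R1) by adding to $F$ its ancestors in the group, and (R2) is clear.

For (R3), take any nonempty $D'\subseteq D$ and put $U=\bigcup_{d\in D'}B_d$. The supremum $\tau$ of the heights in $U$ is not attained. Call a member of $U$ an *entry* if its slot is not owned in $U$. Following parents from any member of $U$, we find an entry at least as high. Hence some $d\in D'$ has entries with heights approaching $\tau$. Their slots provide infinitely many slots with label $d$, not owned in $U$, strictly above each member of $B_d$. Apply this first to $D'=D$ to choose $d_1$, then to $D\setminus\{d_1\}$, and so on.

Conversely, assume (R1)–(R3). Keep the slots that (R1) gives to $F$, and serve the other demands as follows.

- If $A_d$ is infinite, list it as $p_1,p_2,\ldots$ by decreasing height and choose two loops $a,b$ at $d$. Give $(p_i,a)$ to $p_{i+1}$. Use the slots $(p_i,b)$ for $B_d$ and the exports. None of these slots was kept, since $p_1$ is the only member of $F$ with label $d$.
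- If $d\in D$, enumerate $B_d$ and the exports. Give each in turn a strictly higher unused slot supplied by (R3).
- If $X_d$ is finite and there are infinitely many exports, serve them using (R2).

It remains to exclude an infinite sequence of parents within the group. Every newly chosen slot is strictly higher than its demand. A cycle has constant height, so it would use only kept slots, contrary to (R1). An infinite sequence of parents therefore has no repetitions and eventually avoids $F$.

From then on it also avoids every $X_d$ with $A_d$ infinite, since parents in such a set lead to its highest member, which lies in $F$. The sequence thus remains in $B_{d_1}\cup\cdots\cup B_{d_m}$. By (R3), each step decreases the index of the set containing it, which is impossible. ∎

*Proof of Theorem 2:* The wild case is Theorem 1. Let $G$ be tame. If $h(q_0)\le u$, then $\mathscr P(G)=\{R(G)\}$. Otherwise, regularity is arithmetical, the pieces can be named by a finite list of rationals, and a plan is a finite object. Propositions 1 and 2 then show that $\mathscr P(G)$ is arithmetical. Membership in $R(\mathcal K)$ and controllability of $\mathcal K$ are arithmetical in $\mathcal K$, so $\mathscr K(G)$ is arithmetical as well. ∎
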